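# The Value of Knowing the True Problem in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set for the solutions of an optimization problem can be made smaller if something is known about the true problem. We determine how many observations such knowledge can be worth for convex multiobjective problems in $R^p$ whose objectives and constraints are regression functions. The functions are observed at uniformly distributed points of a ball which contains the feasible set well in its interior.

We use one confidence region, valid for all continuous convex functions and all independent errors with median zero. It is compared with valid procedures that were designed for the true problem. For Lipschitz functions and normal errors we prove the following. For the scalarized optimal values which describe the efficient points, knowledge is worth at most a logarithmic factor in the sample size and a factor two in accuracy. Every decision that a tailored procedure can exclude from the solution set with $N$ observations is excluded without knowledge with $N^{(p+3)/4}$ observations, up to logarithmic factors. For $p\ge2$ no procedure achieves this with a smaller exponent. The upper bounds need neither a growth function nor a constraint qualification.

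**Keywords:** multiobjective programming, universal confidence sets, convex regression, adaptation, moment matching

## 1 Introduction

If the functions of a decision problem are estimated from data, one would like to have sets which cover the true efficient points and the true solutions with a prescribed probability, for every sample size. Such universal confidence sets go back to Pflug [17]. Vogel [20] derived them for multiobjective problems in two ways. The first uses knowledge about the true problem, for instance a growth function. The second, relaxation, dispenses with this knowledge, but still needs a convergence rate for the estimated functions. If these are regression functions, as in [19], such a rate usually rests on smoothness assumptions.

This raises the question of how much is lost by not knowing the true problem. We answer it for convex regression functions and allow the competitor as much knowledge as possible. The competitor may be designed for the true problem itself. It only has to keep its confidence level for the other convex problems, so that it remains correct if the supposed knowledge is wrong.

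Benchmarks of this kind were used for one convex function of one variable by Cai, Low and Xia [7], for a function value, and by Cai, Chen and Zhu [6], for the minimum and the minimizer. There, knowledge is worth only a constant factor. Confidence bands for convex functions are due to Dümbgen [10] and, in several variables, to Datta, Mukherjee and Sen [8], who prove adaptation to smoothness and intrinsic dimension. Asymptotic confidence regions for strictly convex multiobjective problems are studied by Hunter and Pasupathy [13].

The confidence intervals in [6] are judged by their length. In multiobjective optimization the solution set is usually a continuum, and the diameter of a confidence set says little. What matters is which decisions are excluded, and how far the confidence set extends beyond the solution set. With this criterion the image space and the decision space behave very differently. Suppose that the true functions are Lipschitz continuous and the errors are normal.

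- **Efficient points (Theorem 1).** With $n$ observations and no knowledge, the optimal values of all convex monotone scalarizations are enclosed simultaneously. The intervals are at most twice as long as those of any tailored procedure with $cn/\log n$ observations.
- **Solutions (Theorem 2).** With $n$ observations and no knowledge, all decisions are excluded which some tailored procedure can exclude with $cn^{4/(p+3)}/(\log n)^4$ observations.
- **The exponent is sharp (Theorem 3).** Let $p\ge2$ and let the feasible set contain a fixed segment. Every valid procedure with $n$ observations fails, for some problem, to exclude a decision which a tailored procedure excludes with $n^{4/(p+3)+\varepsilon}$ observations.

Thus, up to logarithmic factors, knowledge has no value for $p=1$. For $p\ge2$ it can replace $N^{(p+3)/4-o(1)}$ observations by $N$. Theorems 2 and 3 are the main results. For comparison, the minimax squared error for estimating the functions themselves is of order $n^{-4/(p+4)}$, see [12].

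The exponent has a geometric reason. To exclude a decision $x$ one needs lower bounds for the objectives at $x$. Convexity provides them by extrapolation along rays through $x$ on which the function is nearly affine. A tailored procedure knows these rays and can average over all of them. Theorem 2 shows that, at accuracy $H$, they fall into about $H^{-(p-1)/2}$ bundles, each of which can be examined separately. Theorem 3 shows that this is essentially unavoidable. The difficulty there is that convexity merges neighboring bundles near $x$, so the good rays have to be hidden on all scales at once.

Several tools are borrowed. Multiscale sign tests were used for confidence bands by Dümbgen and Johns [11]. Our volume estimate follows the spirit of the cap counting arguments of Dudley [9] and of Bárány and Larman [1]. It is carried out with the logarithmic Laplace transform, cf. [14] and [5]. Lower bounds by priors with matching moments go back to Lepski, Nemirovski and Spokoiny [15]. We iterate this device along a tree.

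Section 2 fixes the model and section 3 introduces the confidence region. Section 4 compares the functions in this region with the true ones. Sections 5 and 6 treat the efficient points and the solution sets. The lower bound is proved in section 7.

## 2 Mathematical Model

Let $B$ be the closed Euclidean unit ball of $R^p$, let $Q=2B$, and let $\Gamma\subset B$ be a known nonempty compact convex set. There are $k\ge1$ objectives and $l\ge0$ constraints, and $m=k+l$. By $\mathcal F$ we denote the set of all $f=(f^1,\dots,f^m):Q\to R^m$ with continuous convex components. To $f\in\mathcal F$ belongs the problem

$$(P_f)\qquad \min_{x\in\Gamma(f)}\ (f^1(x),\dots,f^k(x)),\qquad \Gamma(f):=\{x\in\Gamma:\ f^j(x)\le0\ \ \forall j>k\}.$$

$S^E(f)$ is the set of its efficient solutions with respect to the cone $R^k_+$. The set $S^W(f)\supset S^E(f)$ consists of the weakly efficient solutions, i.e. the feasible points for which no feasible point is strictly better in every objective. We write $U_rA$ for the open $r$-neighborhood of a set $A$.

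The observations are

$$(X_t,Y_t),\qquad Y_t=f(X_t)+\zeta_t\in R^m,\qquad t=1,\dots,n,$$

where the $X_t$ are independent and uniformly distributed on $Q$. We use the following conditions.

**(Med)** Given the $X_t$, the vectors $\zeta_t$ are independent, and all their components have median zero.

**(N)** The $\zeta_t$ are independent standard normal vectors, independent of the $X_t$.

**(Lf)** The components of $f$ are Lipschitz continuous with constant $1$.

The coverage of our confidence sets requires only (Med). Conditions (N) and (Lf) enter the assertions about their size.

We fix $\alpha\in(0,1/4]$. In sections 3 to 6, positive constants $c,C$ and the meaning of "large $n$" depend only on $p,m,\alpha$. The constants may change from line to line. Assertions that hold with a given probability are proved on measurable events of at least this probability.

A random set $C_N\subset\Gamma$, based on $N$ observations, is called *valid* if under (N)

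$$P_g\{x\in C_N\}\ge1-\alpha\qquad \forall g\in\mathcal F\quad\forall x\in S^E(g).$$

It may be randomized and may be designed for a particular $f$. The confidence sets constructed below satisfy the stronger requirement of covering all of $S^W(g)$ at once.

Let $\|\cdot\|$ be the $L^2$ norm with respect to the uniform distribution on $Q$. Under (N), the Kullback-Leibler divergence between the laws of $N$ observations under $f$ and $g$ is $N\|f-g\|^2/2$. Pinsker's inequality gives, for every event $A$,

$$|P_f(A)-P_g(A)|\le\tfrac12\sqrt N\,\|f-g\|.\tag{1}$$

An affine function $\ell$ *supports* a convex function $g$ at $x$ if $\ell\le g$ on $Q$ and $\ell(x)=g(x)$. The sum rule for subdifferentials and the optimality condition of convex programming [18] yield the following fact.

**(Lin)** If $g\in\mathcal F$, $\lambda\in R^m_+$, and $x$ minimizes $\sum_i\lambda_ig^i$ on $\Gamma$, then there are $\ell^i$ supporting $g^i$ at $x$ such that $x$ minimizes $\sum_i\lambda_i\ell^i$ on $\Gamma$.

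## 3 The Confidence Region

For an ellipsoid $E$ let $n_E$ be the number of points $X_t$ in $E$. The class of ellipsoids has Vapnik-Chervonenkis dimension at most $D=(p+1)(p+2)/2$. Hence it cuts at most $(n+1)^D$ subsets out of $n$ points. Put

$$\kappa^2:=\tfrac12\log\big(4m(n+1)^D/\alpha\big).$$

The region $\mathcal G_n$ consists of all $g\in\mathcal F$ such that, for every $i$ and every ellipsoid $E$, both numbers

$$\#\{t:X_t\in E,\ Y^i_t>g^i(X_t)\},\qquad\#\{t:X_t\in E,\ Y^i_t<g^i(X_t)\}$$

are at most $n_E/2+\kappa\sqrt{n_E}$. Its definition involves no Lipschitz constant, no smoothness and no property of the error tails. The confidence set for the solutions is

$$\hat S_n:=\bigcup_{g\in\mathcal G_n}S^W(g).$$

**Lemma 3.1.** Under (Med), for every $f\in\mathcal F$ and every $n$, we have $f\in\mathcal G_n$ with probability at least $1-\alpha/2$. On this event $S^W(f)\subset\hat S_n$.

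**Proof.** Given the $X_t$, at most $2m(n+1)^D$ inequalities have to be checked. By Hoeffding's inequality each of them fails with probability at most $e^{-2\kappa^2}$. □

All we shall use about the members of $\mathcal G_n$ is the following symmetric relation between two real functions $f$ and $g$.

**(C$\tau$)** Every compact convex set $K\subset Q$ with $\operatorname{vol}K\ge\tau^2$ contains a point at which $|f-g|\le\tau/\sqrt{\operatorname{vol}K}$.

**Lemma 3.2.** Let (N) hold, $f\in\mathcal F$, $n\ge2$, and $\tau^2=C(\log n)/n$ with a sufficiently large $C$. With probability at least $1-\alpha$, the pair $(f^i,g^i)$ satisfies (C$\tau$) for all $g\in\mathcal G_n$ and all $i$.

**Proof.** Firstly, consider ellipsoids with $h_E:=6\kappa/\sqrt{n_E}\le1$. For $0\le h\le1$ we have $P\{\zeta^i_t<h\}\ge\frac12+\frac h3$. As in Lemma 3.1, the following holds with probability at least $1-\alpha/2$ for all these $E$ and all $i$. More than $n_E/2+\kappa\sqrt{n_E}$ of the errors observed in $E$ are smaller than $h_E$, and more than this number are larger than $-h_E$. For $g\in\mathcal G_n$, neither $g^i\ge f^i+h_E$ nor $g^i\le f^i-h_E$ can then hold on all of $E$. By continuity, $E$ contains a point with $|f^i-g^i|<h_E$.

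Secondly, let $P(E)=P\{X_1\in E\}$. The relative deviation inequality [3, Theorem 5.1] states that, with probability at least $1-\alpha/2$, all ellipsoids satisfy

$$P(E)-\frac{n_E}n\le2\sqrt{P(E)\,\frac{D\log(2n+1)+\log(8/\alpha)}n}.$$

So $n_E\ge nP(E)/2$ as soon as $nP(E)\ge C\log n$.

By John's theorem, $K$ contains an ellipsoid $E$ with $\operatorname{vol}E\ge p^{-p}\operatorname{vol}K$. If $\operatorname{vol}K\ge\tau^2$ and the constant in $\tau$ is large, we obtain $h_E\le\tau/\sqrt{\operatorname{vol}K}\le1$. □

## 4 Approximation of the Functions

In this section $f$ and $g$ are real-valued continuous convex functions on $Q$ which satisfy (C$\tau$).

**Lemma 4.1.** Let $\ell\le f$ be affine and $0<h\le1$. Let $E\subset Q$ be an ellipsoid with $f\le\ell+h$ on $E$ and $h^2\operatorname{vol}E\ge4^p\tau^2$. Then $g\le\ell+2h$ on the concentric ellipsoid $E'$ of half the size, and $g\ge\ell-4h$ on $Q$.

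**Proof.** By (C$\tau$), every compact convex subset of $Q$ of volume at least $4^{-p}\operatorname{vol}E$ contains a point with $|f-g|\le h$.

Let $y\in E'$. There is a closed halfspace with $y$ on its boundary on which $g-\ell\ge(g-\ell)(y)$. Its intersection with $E$ has volume at least $2^{-p-1}\operatorname{vol}E$. It therefore contains a point with $g-\ell\le2h$, which proves the first assertion.

Let $z\in Q$. The ellipsoid $\frac12(z+E')$ has volume $4^{-p}\operatorname{vol}E$. So it contains a point $\frac12(z+y)$, $y\in E'$, at which $g-\ell\ge-h$. Convexity gives $(g-\ell)(z)\ge-2h-(g-\ell)(y)\ge-4h$. □

**Lemma 4.2.** Let $f$ be 1-Lipschitz and $\tau\le c$.

(i) We have $|f-g|\le4$ on $\frac32B$.

(ii) If $\ell$ supports $g$ at a point of $B$, then $\|(\ell-f)_+\|\le C\tau$.

**Proof.** (i) For $y\in\frac32B$ apply Lemma 4.1 with $E=y+\frac12B$, $h=1$, and a function supporting $f$ at $y$.

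(ii) By (i) the slope of $\ell$ is bounded by a constant, so $h:=\max(\ell-f)\le C$. Assume $h>0$ and let $K=\{\ell-f\ge h/2\}$. Since $\ell-f$ is concave, $\operatorname{vol}\{\ell\ge f\}\le2^p\operatorname{vol}K$. If $\operatorname{vol}K<\tau^2$, then $h^2\operatorname{vol}K\le C\tau^2$. Otherwise (C$\tau$) and $g\ge\ell$ give $h/2\le\tau/\sqrt{\operatorname{vol}K}$, with the same conclusion. □

Lemma 4.1, applied to small balls, also shows that $|f-g|\le C\tau^{2/(p+2)}$ on $B$ if $f$ is 1-Lipschitz and $\tau\le c$. So $\mathcal G_n$ provides uniform convergence of the kind assumed in [20], although no rate enters its construction.

## 5 Approximation of the Efficient Points

For a convex function $\varphi:R^k\to R$ which is nondecreasing in each argument let

$$v_\varphi(g):=\min\{\varphi(g^1(x),\dots,g^k(x)):\ x\in\Gamma(g)\},\qquad\min\emptyset:=+\infty .$$

This includes weighted sums and Chebyshev scalarizations. The weighted sums determine the upper image $(g^1,\dots,g^k)(\Gamma(g))+R^k_+$, whose minimal points are the efficient points.

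Let $\hat I_n(\varphi)$ be the smallest interval containing $v_\varphi(g)$ for all $g\in\mathcal G_n$. By Lemma 3.1 these intervals cover the true values simultaneously for all $\varphi$. Define

$$\omega_\varphi(\delta):=\sup\{v_\varphi(\tilde g):\ \tilde g\in\mathcal F,\ \|\tilde g-f\|\le\delta\}-v_\varphi(f).$$

**Theorem 1.** Suppose that (N) and (Lf) hold, $\Gamma(f)\ne\emptyset$, and $n$ is large. With probability at least $1-\alpha$, for all $\varphi$ and all $g\in\mathcal G_n$,

$$|v_\varphi(g)-v_\varphi(f)|\le\omega_\varphi\big(C\sqrt{(\log n)/n}\,\big).$$

On this event the following also holds. Let $N\le cn/\log n$. Let $I_N$ be an interval, based on $N$ observations, which covers $v_\varphi(g)$ with $P_g$-probability at least $1-\alpha$ for every $g\in\mathcal F$. If $I_N$ has length at most $r$ with $P_f$-probability greater than $2\alpha+\frac14$, then $\hat I_n(\varphi)$ has length at most $2r$.

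**Proof.** We work on the event of Lemma 3.2. Fix $\varphi$ and $g\in\mathcal G_n$, and write $v=v_\varphi$ and $\bar v=v(f)+\omega_\varphi(C\tau)$. We may assume $\bar v<\infty$. For $a\in R$ let

$$T_a:=\{y\in R^m:\ \varphi(y_1,\dots,y_k)\le a,\ y_j\le0\ \ \forall j>k\}.$$

If $T_a$ is empty, every problem has value greater than $a$. So we only need to consider nonempty $T_a$.

Suppose that $a<v(u)$ for some $u\in\mathcal F$. The set $T_a$ is closed and convex, satisfies $T_a-R^m_+=T_a$, and misses the compact set $u(\Gamma)$. Hence it has positive distance from the convex set $u(\Gamma)+R^m_+$. Strict separation and (Lin) give $\lambda\in R^m_+$ and functions $\ell^i$, supporting $u^i$ at a point of $\Gamma$, with

$$\min_\Gamma\sum_i\lambda_i\ell^i>\sup_{y\in T_a}\lambda^Ty.\tag{2}$$

Firstly, let $a<v(g)$ and take (2) for $u=g$. The functions $\tilde g^i=\max\{f^i,\ell^i\}$ satisfy $\|\tilde g-f\|\le C\tau$ by Lemma 4.2. By (2) we have $v(\tilde g)>a$. Hence $v(g)\le\bar v$.

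Secondly, let $a<v(f)$ and take (2) for $u=f$. Choose $h_i>0$ with

$$h_i^2\operatorname{vol}\{f^i-\ell^i\le h_i\}=(4p)^p\tau^2 .$$

The left-hand side is continuous in $h_i>0$. The set $\{f^i-\ell^i\le1\}$ contains a ball of radius $\frac12$, so such an $h_i\le1$ exists for large $n$. John's theorem and Lemma 4.1 give $g^i\ge\ell^i-4h_i$.

Put $\tilde g^i=\max\{f^i,\ell^i+4h_i\}$. By convexity,

$$\operatorname{vol}\{f^i-\ell^i\le4h_i\}\le4^p\operatorname{vol}\{f^i-\ell^i\le h_i\},$$

so $\|\tilde g-f\|\le C\tau$. Let $x$ and $\tilde x$ attain $v(g)$ and $v(\tilde g)$, and let $z=\frac12(g(x)+\tilde g(\tilde x))$. Then $z_i\ge\ell^i(\frac12(x+\tilde x))$ for all $i$, so $z\notin T_a$ by (2). Since $z_j\le0$ for $j>k$, this means

$$a<\varphi(z_1,\dots,z_k)\le\tfrac12\big(v(g)+\bar v\big).$$

Hence $v(g)\ge2v(f)-\bar v$, and the first assertion is proved.

Finally, let $\|\tilde g-f\|\le1/(2\sqrt N)$. By (1), $I_N$ contains both $v(f)$ and $v(\tilde g)$ with $P_f$-probability at least $\frac34-2\alpha$. This event meets the event that $I_N$ has length at most $r$. So $\omega_\varphi(1/(2\sqrt N))\le r$, and the second assertion follows. □

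## 6 Approximation of the Solution Sets

**Theorem 2.** Suppose that (N) and (Lf) hold and $n$ is large. With probability at least $1-\alpha$, every $x\in\hat S_n$ is an efficient solution of a problem $(P_{\tilde g})$ with $\tilde g\in\mathcal F$ and

$$\|\tilde g-f\|\le C\,n^{-2/(p+3)}(\log n)^2 .$$

On this event the following holds for every $N\le c\,n^{4/(p+3)}(\log n)^{-4}$ and every valid $C_N$.

(i) No point $x$ with $P_f\{x\notin C_N\}>\alpha+\frac14$ belongs to $\hat S_n$.

(ii) If $P_f\{C_N\subset U_rS^W(f)\}>\alpha+\frac14$, then $\hat S_n\subset U_rS^W(f)$.

The proof needs two lemmas. In both, $f$ and $g$ are real-valued continuous convex functions satisfying (C$\tau$) with $\tau\le c$. Moreover, $f$ is 1-Lipschitz and $x\in B$.

The first lemma says that $f$ and $g$ can differ only on a small part of the region where $f$ is nearly affine along a long segment. We use the following fact from [16, Theorem 5.14].

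**(LC)** A log-concave density on $R^p$ with mean zero and identity covariance matrix is at most $C$ everywhere and at least $c$ on $\frac19B$.

**Lemma 6.1.** Let $r>0$ and $0<H\le4$. Let $Z$ be the set of all $y\in\frac74B$ with $|y-x|\le r$ and $|f(y)-g(y)|\ge H/6$ for which there is a vector $z$ with $|z|=r/8$, $y\pm z\in Q$ and

$$f(y+z)+f(y-z)-2f(y)\le4^{p+1}H .$$

Then

$$\operatorname{vol}Z\le C\,\frac{\tau^2}{H^2}\Big(\frac rH\Big)^{(p-1)/2}.$$

**Proof.** Let $h=c_0H$, with a constant $c_0$ to be chosen. For $\xi\in R^p$ consider the probability density on $Q$ which is proportional to $\exp((\xi^Tu-f(u))/h)$. The map from $\xi$ to the mean of this density is a diffeomorphism of $R^p$ onto the interior of $Q$, and its derivative is the covariance matrix divided by $h$. This is the mean parametrization of an exponential family [4, Theorem 3.6]. Let $\xi(y)$ be the inverse map and $\Sigma(y)$ the covariance matrix belonging to the mean $y$. Then

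$$\xi'(y)=h\,\Sigma(y)^{-1}.$$

Fix $y\in Z$. Write $\Sigma=\Sigma(y)$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. Let $\ell$ be the largest affine minorant of $f$ with slope $\xi(y)$. The density is proportional to $e^{-(f-\ell)/h}$. By (LC) there is a constant $K_0=K_0(p)$ such that

$$E:=y+\tfrac19\Sigma^{1/2}B\subset Q\qquad\text{and}\qquad f-\ell\le K_0h\ \text{ on }E .$$

We choose $c_0=1/(31K_0)$ and draw three conclusions.

Firstly, suppose that $(K_0h)^2\operatorname{vol}E\ge4^p\tau^2$. Then Lemma 4.1 gives $|f(y)-g(y)|\le5K_0h<H/6$, which is false. Hence

$$\sqrt{\det\Sigma}\le C\tau^2/H^2 .$$

Secondly, the inequality for the second difference shows that $y+z$ lies in the convex set $\{f-\ell\le K_1h\}$, where $K_1=2K_0+4^{p+1}/c_0$. Pass to coordinates in which the density has mean zero and identity covariance. There this set contains $\frac19B$, and the density is at least $ce^{-K_1}$ on it. So its volume, and hence its diameter, is bounded by a constant. Consequently $|\Sigma^{-1/2}z|\le C$, and

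$$\sigma_1\ge cr^2 .$$

Thirdly, $f(u)\ge f(y)-K_0h+\xi(y)^T(u-y)$ on $Q$. Since $y+\frac14B\subset Q$, $K_0h\le1$, and $f$ is 1-Lipschitz, we get $|\xi(y)|\le5$.

Now consider the map $y\mapsto y+r\xi(y)$. It is injective, because $\xi$ is monotone, and it maps $Z$ into $x+6rB$. At the points of $Z$ its Jacobian is

$$\prod_{j=1}^p\Big(1+\frac{rh}{\sigma_j}\Big)\ \ge\ \prod_{j=2}^p\sqrt{\frac{rh}{\sigma_j}}\ =\ (rh)^{(p-1)/2}\sqrt{\frac{\sigma_1}{\det\Sigma}}\ \ge\ c\,(rH)^{(p-1)/2}\,\frac{rH^2}{\tau^2}.$$

The integral of the Jacobian over $Z$ is at most $Cr^p$. This is the assertion. □

The second lemma bounds the cost of lowering $f$ to the value $t=g(x)$ at $x$. If $t\ge f(x)$ put $f_t=f$. Otherwise put

$$f_t(y):=\min\{(1-s)t+sf(z):\ y=(1-s)x+sz,\ z\in Q,\ 0\le s\le1\}.$$

This is the largest convex minorant of $f$ with value $t$ at $x$. It is lower semicontinuous, at most $f$, and equal to $f$ on the boundary of $Q$. Hence it is continuous.

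**Lemma 6.2.** We have $\|f-f_t\|^2\le C\,\tau^{8/(p+3)}\log^3(1/\tau)$.

**Proof.** Assume $t<f(x)$. By Lemma 4.2, $f(x)-t\le4$.

For a unit vector $u$, the ray $x+su$ leaves $Q$ at some $s=R_u\in[1,3]$. Let $s_u$ minimize $(f(x+su)-t)/s$ on $(0,R_u]$. Along the ray, $f_t$ is affine on $[0,s_u]$ and equals $f$ on $[s_u,R_u]$. Hence

$$D_u(s):=(f-f_t)(x+su)$$

is convex, nonnegative and nonincreasing, is at most $4$, and vanishes from $s_u$ on.

Let $r_u\in(0,s_u)$ be the smallest maximizer of $s^pD_u(s)^2$, and let $H_u=D_u(r_u)$. Splitting the integral at $s=\tau^2$ gives

$$\int_0^{R_u}D_u(s)^2s^{p-1}\,ds\le16\tau^2+r_u^pH_u^2\log(3/\tau^2).\tag{3}$$

Since $8/(p+3)\le2$, the directions with $r_u^pH_u^2\le\tau^2$ contribute no more than is claimed. The other directions fall into at most $C\log^2(1/\tau)$ classes

$$\mathcal U=\{u:\ r\le r_u<2r,\ H\le H_u<2H\}$$

with dyadic numbers $r\le3$ and $H\le4$. Let $|\mathcal U|$ denote the surface measure, or the counting measure if $p=1$. By (3) it suffices to prove

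$$|\mathcal U|\,r^pH^2\le C\tau^{8/(p+3)}.\tag{4}$$

Let $u\in\mathcal U$. Take $s_1\in I_1:=[r/4,r/3]$ and $s_2\in I_2:=[r/2,3r/4]$. Put $y_i=x+s_iu$ and $\vartheta=s_1/s_2\le\frac23$. We have

$$g(y_1)\le(1-\vartheta)t+\vartheta g(y_2),\qquad f_t(y_1)=(1-\vartheta)t+\vartheta f_t(y_2).$$

Therefore

$$(f-g)(y_1)-\vartheta\,(f-g)(y_2)\ \ge\ D_u(s_1)-\vartheta D_u(s_2)\ \ge\ (1-\vartheta)D_u(s_1)\ \ge\ H/3 .$$

So $|f-g|\ge H/6$ at $y_1$ or at $y_2$. As $s_1$ and $s_2$ were arbitrary, this inequality holds on the whole of $x+I_1u$ or on the whole of $x+I_2u$.

Every point of this segment belongs to the set $Z$ of Lemma 6.1. Indeed, it lies in $\frac74B$ because $s\le\frac34R_u$. With $z=ru/8$, the second difference of $f$ equals that of $D_u$ and is at most $2D_u(r/8)$. The choice of $r_u$ gives $(r/8)^pD_u(r/8)^2\le(2r)^p(2H)^2$, so $2D_u(r/8)\le4^{p+1}H$.

Integration in polar coordinates yields $\operatorname{vol}Z\ge c\,|\mathcal U|\,r^p$. By Lemma 6.1 and $r\le3$,

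$$|\mathcal U|\,r^pH^2\le C\min\{H^2,\ \tau^2H^{-(p-1)/2}\}.$$

The minimum is largest for $H=\tau^{4/(p+3)}$. This proves (4). □

**Proof of Theorem 2.** We work on the event of Lemma 3.2. Let $g\in\mathcal G_n$ and $x\in S^W(g)$.

Put $b=(g^1(x),\dots,g^k(x),0,\dots,0)$. The convex set $g(\Gamma)+R^m_+$ contains no point which is strictly smaller than $b$ in all coordinates. By separation there is a $\lambda\in R^m_+\setminus\{0\}$ with $\lambda^Tg\ge\lambda^Tb$ on $\Gamma$. Since $g(x)\le b$, the point $x$ minimizes $\lambda^Tg$ on $\Gamma$, and the minimal value is $\lambda^Tb$.

Take the functions $\ell^i$ from (Lin). For a small $\epsilon>0$ put

$$\tilde g^i(y):=\max\{(f^i)_{g^i(x)}(y),\ \ell^i(y)\}+\epsilon|y-x| .$$

Then $\tilde g\in\mathcal F$ and $\tilde g(x)=g(x)$. Moreover, $\lambda^T\tilde g(y)>\lambda^Tb$ for all $y\in\Gamma\setminus\{x\}$. So no point of $\Gamma$ other than $x$ satisfies $\tilde g(y)\le b$, and $x\in S^E(\tilde g)$.

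We have

$$|\tilde g^i-f^i|\le\big(f^i-(f^i)_{g^i(x)}\big)+(\ell^i-f^i)_++3\epsilon .$$

Lemmas 6.2 and 4.2, with $\tau^2=C(\log n)/n$, give the bound for $\|\tilde g-f\|$.

For $N$ in the stated range this bound is at most $1/(2\sqrt N)$. By validity and (1), $P_f\{x\in C_N\}\ge\frac34-\alpha$. This proves (i), and (ii) follows by applying (i) to the points outside $U_rS^W(f)$. □

## 7 Knowledge about the True Problem

We now show that the exponent in Theorem 2 cannot be improved by any procedure. Let $e$ be the first unit vector of $R^p$.

**Theorem 3.** Suppose that $p\ge2$, $k\ge1$, $l=0$, that $\Gamma$ contains the segment $[-e,e]$, and that (N) holds. Let $\varepsilon>0$. There are $\gamma>0$ and $n_0$, depending only on $p,k,\alpha,\varepsilon$, such that the following holds for $n\ge n_0$ and $N=\lceil n^{4/(p+3)+\varepsilon}\rceil$.

Let $C_n$ be a procedure which is valid at least for the problems satisfying (Lf). Then there are an $f\in\mathcal F$ with (Lf), a point $x_0\in\Gamma$, and a procedure $C'_N$ such that

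(i) $P_g\{S^W(g)\subset C'_N\}\ge1-\alpha$ for all $g\in\mathcal F$,

(ii) $P_f\{x_0\in C_n\}\ge1-2\alpha$ and $P_f\{x_0\notin C'_N\}\ge1-\alpha$.

If $\Gamma=[-e,e]$, then $x_0$ has a distance $r>0$ from $S^W(f)$, and $P_f\{C'_N\subset U_{n^{-\gamma}r}S^W(f)\}\ge1-\alpha$.

The proof occupies the rest of the section. Choose an integer $J\ge2$ so large that

$$\nu:=J(p+3)+4-p\qquad\text{satisfies}\qquad\nu\Big(\frac4{p+3}+\varepsilon\Big)>4J+6 .$$

Put $L=2Jp$ and $M=1+J(L+1)$. From now on constants may also depend on $J$, and limits refer to $n\to\infty$. We use the scales

$$w=n^{-1/\nu},\qquad\eta=w^{2J+2},\qquad\delta=Jw\eta,\qquad r_j=w^{2(J-j)}\quad(j=1,\dots,J).$$

Note that $N\delta^2\to\infty$.

**A family of convex problems.** Write $y=\rho\theta$ with $\rho\ge0$ and $|\theta|=1$. Take a tree with levels $0,\dots,J$ in which every node below level $J$ has $b=\lfloor cw^{-(p-1)}\rfloor$ children.

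To each node $a$ of level $j\ge1$ we attach a smooth function $\beta_a$ on the unit sphere with values in $[0,1]$. It equals $1$ on an open cap of radius $w^j$, called its plateau, and is supported in the concentric cap of radius $2w^j$. Its spherical derivatives satisfy $|\nabla\beta_a|\le Cw^{-j}$ and $|\nabla^2\beta_a|\le Cw^{-2j}$.

For small $c$ the caps can be placed as follows. The supports within each level are disjoint, those of level $1$ lie in $\{\theta_1\ge\frac12\}$, and each support of a higher level lies in the plateau of the parent. For the root $o$ let $\beta_o\equiv1$.

A *labelling* $d$ assigns to each node a number $d_a\in\{0,\dots,M\}$ such that the label of a child is never smaller than that of its parent. Put

$$T_j(\theta):=\eta\sum_{a\text{ of level }j}(M-d_a)\,\beta_a(\theta),\qquad j=0,\dots,J .$$

Then $T_0$ is constant and $T_0\ge T_1\ge\dots\ge T_J\ge0$.

Let $q$ be the $C^1$ function with $q(0)=q'(0)=0$ and

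$$q''(\rho)=w\eta\sum_{j=1}^Jr_j\,\rho^{-3}\,\mathbf 1\{\rho>r_j\}.$$

It satisfies

$$0\le q'\le Cw,\qquad0\le\rho q'(\rho)-q(\rho)=\int_0^\rho s\,q''(s)\,ds\le\delta .\tag{5}$$

Let $\chi_0=0$, $\chi_j(\rho)=(1-\rho/r_j)_+$ for $1\le j\le J$, and $\chi_{J+1}=1$. Define

$$\Phi_d(y):=\rho+q(\rho)+\sum_{j=0}^JT_j(\theta)\big(\chi_{j+1}(\rho)-\chi_j(\rho)\big).$$

This function is continuous, $\Phi_d\ge\rho$, and $\Phi_d(0)=\eta(M-d_o)$.

**Lemma 7.1.** For large $n$, every $\Phi_d$ is convex, and $\nabla\Phi_d=\theta+O(w)$ off the origin and the spheres $\rho=r_j$, uniformly in $d$.

**Proof.** Put $r_0=0$ and $r_{J+1}=\infty$. On the shell $r_j<\rho<r_{j+1}$ we have

$$\Phi_d=\rho\,(1+S_j(\theta))+T_j(\theta)+q(\rho),\qquad S_j:=-\sum_{i>j}\frac{T_{i-1}-T_i}{r_i}.$$

Since $\eta w^{-2j}=w^2r_j$, we obtain for $j\ge1$

$$|\nabla^2T_j|\le Cw^2r_j,\qquad|\nabla T_j|^2\le C\eta w^2r_j,\qquad|\nabla T_j|\le Cw^2r_j .$$

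Together with $T_i\le Cw^4r_1$ this gives $|S_j|+|\nabla S_j|+|\nabla^2S_j|\le Cw^2$ for all $j\ge0$. The assertion about the gradient follows.

In an orthonormal frame of radial and tangential directions, the Hessian on the shell is

$$\begin{pmatrix}q''&-\rho^{-2}\nabla T_j^{\,T}\\[2pt]-\rho^{-2}\nabla T_j&\ \rho^{-1}\big[(1+S_j+q')I+\nabla^2S_j+\rho^{-1}\nabla^2T_j\big]\end{pmatrix}.$$

The lower right block is at least $I/(2\rho)$. For $j=0$ the mixed terms vanish. For $j\ge1$ and small $w$,

$$2\rho\cdot\rho^{-4}|\nabla T_j|^2\le Cw^2\eta\,r_j\rho^{-3}\le q'' .$$

So the Hessian is positive semidefinite.

Across the sphere $\rho=r_j$ the tangential derivatives are continuous, and the radial derivative jumps by $(T_{j-1}-T_j)/r_j\ge0$. Hence $\Phi_d$ is convex on every line which misses the origin. Since $p\ge2$, continuity gives convexity on all lines. □

The problem $f_d$ has the objectives

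$$f_d^1(y):=\tfrac14\big(\Phi_d(y)+2y_1-M\eta\big)_+,\qquad f_d^i(y):=y_1\quad(2\le i\le k).$$

By Lemma 7.1, $f_d^1$ has Lipschitz constant $\frac34+o(1)$, so (Lf) holds. Also, $f_d^1$ vanishes on the ball $B':=-\frac12e+\frac1{10}B$. We put $x_0:=\frac\eta4e$.

On the axis, the function $\Phi_d(te)+2t-M\eta$ has the value $-\eta d_o$ at $t=0$. Its slope is $1+o(1)$ for $t<0$ and $3+o(1)$ for $t>0$. This has two consequences.

- If $d_o=1$, then $f_d^1(x_0)=0$, so $x_0$ minimizes $f^1_d$.
- If $d_o=0$, then $f_d^1(te)=0$ for $-1\le t\le0$ and $f^1_d(te)>0$ for $t>0$. For $\Gamma=[-e,e]$ we then have $S^W(f_d)=[-e,0]$.

**Two priors.** We label the tree at random. Let $M_j=1+j(L+1)$. The labels of level $j$ will lie in $\{0,\dots,M_j\}$.

Consider a node of level $j<J$ with label $v\le M_j$. Put $z_i=M_j+1+i$ for $i=0,\dots,L$, and let $\pi_0,\dots,\pi_L$ be the Lagrange basis polynomials for these points. The children of the node receive independent labels with the law

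$$\mu_{j,v}(\{v\}):=\gamma_0,\qquad\mu_{j,v}(\{z_i\}):=\frac1{L+1}-\gamma_0\,\pi_i(v).$$

Here $\gamma_0>0$ is a constant so small that all these numbers are nonnegative. Every polynomial $P$ of degree at most $L$ satisfies $P(v)=\sum_i\pi_i(v)P(z_i)$. Hence $\mu_{j,v}$ is a probability measure, and **its first $L$ moments do not depend on $v$**.

Let $\Pi_0$ and $\Pi_1$ be the laws of the labelling started with $d_o=0$ and $d_o=1$.

**Lemma 7.2.** The laws of $n$ observations of $f_d$, with $d$ drawn from $\Pi_0$ and from $\Pi_1$ respectively, have total variation distance tending to zero.

**Proof.** Firstly, we make the dependence on $d$ linear. For a node $a\ne o$ of level $j$ let $\psi_a=\beta_a(\theta)(\chi_{j+1}-\chi_j)(\rho)$. These functions are nonnegative and their sum is at most $1$. Let $f_*$ be the first objective for the labelling $d\equiv0$, and put

$$\bar f_d:=f_*-\frac\eta4\sum_{a\ne o}d_a\psi_a .$$

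For $\rho\ge r_1$ we have $f_d^1=\bar f_d$. Indeed, where $\theta_1\ge\frac12$ we have $\Phi_d+2y_1-M\eta\ge2r_1-M\eta>0$, so the positive part has no effect. Elsewhere $\Phi_d$ does not depend on $d$ and all $\psi_a$ vanish. For $\rho<r_1$ we have $|f^1_d-\bar f_d|\le M\eta$.

Let $V:=w^{(J-1)(p-1)}$. By the choice of $\nu$, we have $n\eta^2V=w$. Since $r_1^p\le V$, inequality (1) shows that replacing $f_d^1$ by $\bar f_d$ changes the law of the data by $O(\sqrt w)$.

Secondly, we pass to independent observations of the labels. For a node of level $j<J$, the support of $\psi_a$ has volume at most

$$Cw^{j(p-1)}r_{j+1}^p=Cw^{j(p-1)+2p(J-1-j)}\le CV .$$

For level $J$, the part of the support in $Q$ has volume at most $Cw^{J(p-1)}\le CV$. The number of nodes is at most a power of $1/w$, and $nV=w^{-4J-3}$. By Chernoff's inequality, with probability tending to one, each support contains at most $CnV$ design points. We condition on such a design.

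Let $G$ be the matrix with entries $\frac\eta4\psi_a(X_t)$. Because $(\sum_au_a\psi_a)^2\le\sum_au_a^2\psi_a$ for all real $u_a$, the operator norm of $G$ is at most $s:=C\sqrt w$. Suppose that we observe

$$W_a=s\,d_a+\zeta'_a\qquad(a\ne o)$$

with independent standard normal $\zeta'_a$. Add to $-GW/s$ an independent normal vector with mean zero and covariance $I-GG^T/s^2$. The result has the law of $(Y^1_t-f_*(X_t))_t$ under $\bar f_d$. The other objectives do not depend on $d$. It therefore suffices to compare the laws of $W$ under $\Pi_0$ and $\Pi_1$.

Thirdly, we use the moments. Taylor's formula for the shifted normal density, with the remainder estimated in $L^1$, shows the following. For any two labels $v,v'$ of a parent, the laws of the single observation $W_a$ of a child differ in total variation by at most $Cs^{L+1}$.

Let $\Delta_j$ be the largest total variation distance between the laws of the observations at all strict descendants of a node of level $j$, as its label ranges over $\{0,\dots,M_j\}$. Then $\Delta_J=0$.

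For one child, replace the law of the observations at its strict descendants by a fixed one of these laws. This costs at most $\Delta_{j+1}$ under either label of the parent. After the replacement only the child's own observation depends on the parent. The $b$ subtrees are independent given the parent's label, so

$$\Delta_j\le b\,\big(2\Delta_{j+1}+Cs^{L+1}\big).$$

Consequently

$$\Delta_0\le Cb^Js^{L+1}\le Cw^{-J(p-1)+(L+1)/2}\to0 .\qquad\square$$

**Proof of Theorem 3.** Firstly, we choose $f$. If $d_o=1$, add $\epsilon|y-x_0|$ to $f_d^1$, with a small $\epsilon>0$. Then $x_0$ is the only minimizer of the first objective, hence efficient, and (Lf) still holds. Validity and (1), with $\epsilon\to0$, give $P_{f_d}\{x_0\in C_n\}\ge1-\alpha$. By Lemma 7.2, the mean of this probability under $\Pi_0$ is at least $1-\alpha-o(1)$.

Under $\Pi_0$, each child of a node with label $0$ has label $0$ with probability $\gamma_0$. By Chernoff's inequality, with probability tending to one there are at least $(\gamma_0b/2)^J$ leaves with label $0$. Hence for large $n$ there is a labelling $d$ with $d_o=0$ and at least this many such leaves for which $f:=f_d$ satisfies

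$$P_f\{x_0\in C_n\}\ge1-2\alpha .$$

Secondly, we use the knowledge of $d$. Let $A$ be the set of all $\rho\theta$ with $1<\rho<\frac32$ and $\theta$ in the plateau of a leaf with label $0$. Then $\operatorname{vol}A\ge c\,b^Jw^{J(p-1)}\ge c$. Put $x_1=\delta e$ and define the linear functional

$$\Lambda(u):=\frac1{\operatorname{vol}A}\int_A\Big[2u\Big(\frac{x_1+z}2\Big)-u(z)\Big]dz-\frac1{\operatorname{vol}B'}\int_{B'}u(z)\,dz .$$

Every convex function $u$ satisfies

$$\Lambda(u)\le u(x_1)-u(-e/2).\tag{6}$$

Near a point $z=\rho\theta\in A$ we have $4f^1(y)=|y|+q(|y|)+2y_1$. The function supporting $4f^1$ at $z$ is therefore

$$y\mapsto(1+q'(\rho))\,\theta^Ty+2y_1-\big(\rho q'(\rho)-q(\rho)\big).$$

By (5) its value at $x_1$ is at least $\delta$. Hence $2f^1(\frac{x_1+z}2)-f^1(z)\ge\delta/4$. Since $f^1=0$ on $B'$, we get $\Lambda(f^1)\ge\delta/4$. For $i\ge2$ we have $\Lambda(f^i)=\delta+\frac12\ge\delta/4$.

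We can write $\Lambda(u)=\mathrm E[K(X_1)u(X_1)]$ with a kernel $K$ which is bounded by $C$ and supported in $\frac32B$. From $N$ observations form

$$\hat\Lambda^i:=\Lambda(f^i)+\frac1N\sum_{t=1}^NK(X_t)\big(Y^i_t-f^i(X_t)\big).$$

Under $P_g$ its mean is $\Lambda(g^i)$. Its variance is at most $C/N$ if $|g^i-f^i|\le4$ on $\frac32B$.

We *accept* if $f\in\mathcal G_N$ and $\hat\Lambda^i>\delta/8$ for all $i$. In that case put $C'_N:=\Gamma\setminus\{te:t\ge\delta\}$. Otherwise put $C'_N:=\Gamma$.

Under $P_f$ we accept with probability at least $1-\alpha/2-o(1)$, by Lemma 3.1, Chebyshev's inequality and $N\delta^2\to\infty$. For large $n$ we have $\delta\le\eta/4$, so $x_0$ is then excluded. This proves (ii).

If $\Gamma=[-e,e]$, then $r=\eta/4$, and on acceptance $C'_N\subset U_\delta S^W(f)$. Since $\delta/r=4Jn^{-1/\nu}$, the last assertion holds with $\gamma=1/(2\nu)$.

Finally we prove (i). Let $g\in\mathcal F$. Coverage can fail only if we accept and $S^W(g)$ contains a point $te$ with $t\ge\delta$. For such a point there is an $i$ with $g^i(te)\le g^i(-e/2)$. By convexity $g^i(x_1)\le g^i(-e/2)$, and (6) gives $\Lambda(g^i)\le0$. Let $\tau$ be as in Lemma 3.2, for $N$ observations. There are two cases.

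If $(f^i,g^i)$ violates (C$\tau$), apply Lemma 3.2 with $g$ as the true function. It gives $P_g\{f\in\mathcal G_N\}\le\alpha$.

If (C$\tau$) holds, then $|g^i-f^i|\le4$ on $\frac32B$ by Lemma 4.2. Chebyshev's inequality gives

$$P_g\{\hat\Lambda^i>\delta/8\}\le C/(N\delta^2)\le\alpha$$

for large $n$.

In both cases we accept with probability at most $\alpha$. □

Theorem 3 is a worst-case assertion, and the problem $f$ in it depends on $n$ and on $C_n$. Its version for excluded decisions holds for every feasible set containing the segment. Its version for the distance to the solution set is proved only for $\Gamma=[-e,e]$. Theorems 2 and 3 determine the exponent, but not the factors of order $n^{o(1)}$. We make no claim that $\hat S_n$ can be computed efficiently.

## References

[1] I. Bárány, D.G. Larman: *Convex bodies, economic cap coverings, random polytopes.* Mathematika 35, 274–291, 1988.

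[2] S. Boucheron, G. Lugosi, P. Massart: *Concentration Inequalities.* Oxford University Press, 2013. (For the inequalities of Chernoff, Hoeffding and Pinsker.)

[3] S. Boucheron, O. Bousquet, G. Lugosi: *Theory of classification: a survey of some recent advances.* ESAIM Probab. Stat. 9, 323–375, 2005.

[4] L.D. Brown: *Fundamentals of Statistical Exponential Families.* IMS Lecture Notes 9, 1986.

[5] S. Bubeck, R. Eldan: *The entropic barrier: exponential families, log-concave geometry, and self-concordance.* Math. Oper. Res. 44, 264–276, 2019.

[6] T.T. Cai, R. Chen, Y. Zhu: *Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity, and uncertainty principles.* arXiv:2305.00164, 2023.

[7] T.T. Cai, M.G. Low, Y. Xia: *Adaptive confidence intervals for regression functions under shape constraints.* Ann. Statist. 41, 722–750, 2013.

[8] A. Datta, S. Mukherjee, B. Sen: *Optimal confidence bands for shape-restricted regression in multidimensions.* arXiv:2401.12753, 2024.

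[9] R.M. Dudley: *Metric entropy of some classes of sets with differentiable boundaries.* J. Approx. Theory 10, 227–236, 1974.

[10] L. Dümbgen: *Optimal confidence bands for shape-restricted curves.* Bernoulli 9, 423–449, 2003.

[11] L. Dümbgen, R.B. Johns: *Confidence bands for isotonic median curves using sign tests.* J. Comput. Graph. Statist. 13, 519–533, 2004.

[12] Q. Han, J.A. Wellner: *Multivariate convex regression: global risk bounds and adaptation.* arXiv:1601.06844, 2016.

[13] S.R. Hunter, R. Pasupathy: *Central limit theorems for constructing confidence regions in strictly convex multi-objective simulation optimization.* Proc. Winter Simulation Conference, 2022.

[14] B. Klartag: *On convex perturbations with a bounded isotropic constant.* Geom. Funct. Anal. 16, 1274–1290, 2006.

[15] O. Lepski, A. Nemirovski, V. Spokoiny: *On estimation of the $L_r$ norm of a regression function.* Probab. Theory Related Fields 113, 221–253, 1999.

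[16] L. Lovász, S. Vempala: *The geometry of logconcave functions and sampling algorithms.* Random Structures Algorithms 30, 307–358, 2007.

[17] G.C. Pflug: *Stochastic optimization and statistical inference.* In: Stochastic Programming, Handbooks in Operations Research and Management Science 10, Elsevier, 427–482, 2003.

[18] R.T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970.

[19] T. Sinotina, S. Vogel: *Universal confidence sets for the mode of a regression function.* IMA J. Management Math. 23, 309–323, 2012.

[20] S. Vogel: *Random approximations in multiobjective optimization.* Preprint M 14/12, TU Ilmenau, 2014; Math. Programming 164, 29–53, 2017.
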